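\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Atoms}{\mathcal{A}}
\newcommand{\bfs}{\mathbf{s}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfp}{\mathbf{p}}
\newcommand{\bfq}{\mathbf{q}}
\newcommand{\TG}{\mathcal{T}_{\Gamma}}
\newcommand{\tnor}{\tau_{\mathrm{nor}}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\LG}{\textsc{LatentGamma}}

\title{Differentiable Horn Programs:\\
A Short Proof of the Expressivity Theorem, with a Necessary Correction}
\author{Claude}
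\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the expressivity theorem for \LG, the smooth
forward-chaining operator of \citet{mejri2026}, in a corrected form. The
theorem asserts that explicit parameters make the operator compute the closure
of a Horn program throughout a prescribed time window. As printed, with one row
of parameters per rule, it is false: for some programs no parameter values
work. It becomes true if each row may be repeated $6+\lceil\log k\rceil$ times,
where $k$ is the largest body size. The hypotheses, the prescribed constants
and the window stay the same. The proof is one separation estimate followed by
one induction. We also show that the order $\log k$ is optimal, and that for
$k\le10$ repetition can be avoided by retuning the rule parameters.
\end{abstract}

\section{INTRODUCTION}

A sigmoid network that imitates logical deduction works with approximate truth
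values. In a recurrent network, the errors of one round are part of the input
to the next. A correctness proof must therefore show that each round returns
values as accurate as the next round needs.

\LG\ \citep{mejri2026} is such a network for definite Horn programs. Its
coordinates can only increase, so every false atom drifts upward and
correctness can last only for a finite time.

\paragraph{The expressivity question.}
Theorem~6.1 of \citet{mejri2026} states that, for a closed-form choice of
parameters, thresholding the state at $1/2$ gives the Horn closure at every
time from the derivation depth up to an explicit bound $T_{\max}(P)$. The
argument uses three lemmas on binary states and then transfers them to
fractional states. The transfer treats a newly derived atom as already
saturated, and the final estimate uses the false inequality $\log2<1/2$. These
gaps cannot be closed without changing the statement. We determine how much it
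must change and give a direct proof of the result.

\paragraph{Contributions.}
(C1)~We prove the theorem for every program satisfying its hypotheses, with its
constants and on its entire window, after one amendment: each rule occupies
$m=6+\lceil\log k\rceil$ identical rows (Theorem~\ref{thm:main}). We work with
fractional states from the outset and give all atoms the same threshold. This
removes the transfer step, the saturation argument and the separate treatment
of atoms that head no rule.
(C2)~For $k\le10$ we obtain the same conclusion with one row per rule, using
other values of the sharpness and confidence parameters
(Proposition~\ref{prop:short}).
(C3)~We show that some programs need $\Omega(\log k)$ rows per rule, whatever
the parameters (Theorem~\ref{thm:lower}). This refutes the printed statement.
The proof of (C1) is contained in Sections~\ref{sec:structural}
and~\ref{sec:main} and uses neither (C2) nor (C3).

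\section{RELATED WORK}

\paragraph{Logic programs as networks.}
\citet{holldobler1994} compute the consequence operator of a propositional
program with threshold units, using an AND unit for each rule and an OR unit
for each head; see also \citet{hitzler2004}. \citet{towell1994} translate rules
into sigmoid units. The closest classical result is that of
\citet{garcez1999}, who represent the truth values by two intervals of
activations and give explicit weights with which a smooth network computes the
consequence operator on these intervals. We use their idea.

\paragraph{Stable encodings of automata.}
\citet{omlin1996} and \citet{carrasco2000} simulate finite automata in
recurrent sigmoid networks by keeping high and low signals apart inductively.
Our induction has the same form. Their networks overwrite the state at each
step, whereas \LG\ accumulates it, so their theorems do not apply directly.

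\paragraph{The source construction.}
From \citet{mejri2026} we take the operator, the pattern of body and head
logits, the logit gap $\log M+10$ (Remark~6.4 there), and the device of
bounding false atoms by a linear function of time. We use none of the lemmas of
that paper.

\paragraph{Summary.}
The method of the positive proof is classical. What we add is a choice of
parameters for which it applies to \LG\ in a few lines, and the lower bound. We
know of no other proof or correction of the theorem.

\section{PRELIMINARIES}

The atoms are $\Atoms=\{1,\dots,M\}$, and $\ind_S$ is the indicator vector of
$S\subseteq\Atoms$. For $\bfs\in[0,1]^M$ put $\supp(\bfs)=\{i:s_i>1/2\}$.
Logarithms are natural, and $\sigma(x)=1/(1+e^{-x})$.

\begin{definition}[Horn program]
A definite Horn program $P$ is a multiset of $R\ge1$ rules
$B_j\Rightarrow h_j$, with $\emptyset\ne B_j\subseteq\Atoms$ and
$h_j\in\Atoms$. Put $k_j=|B_j|$ and $k=\max_jk_j$. Let $\rho_{\max}$ be the
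largest number of rules sharing a head, so that $R\le\rho_{\max}M$.
\end{definition}

\begin{definition}[Forward chaining]
Let $H(S)=\{h_j:B_j\subseteq S\}$ and $T_P(S)=S\cup H(S)$. The sets
$T_P^t(F_0)$ increase to the closure $T_P^\infty(F_0)$. The derivation depth
$D(P,F_0)$ is the first $t\ge0$ at which they reach it.
\end{definition}

\section{THE LATENTGAMMA OPERATOR}

\begin{definition}[Parameters]
A \emph{row} $j$ consists of body logits $\eta_{j,i}\in\R$ and head logits
$\psi_{j,i}\in\R$ for $i\in\Atoms$, a threshold $b_j\in\R$, a sharpness
$\tau_j\ge0$ and a confidence $\rho_j\in(0,1)$. Its weights are
$u_{j,i}=\sigma(\eta_{j,i})$ and
$v_{j,i}=e^{\psi_{j,i}}/\sum_le^{\psi_{j,l}}$. An \emph{assignment} consists of
finitely many rows and a threshold $\theta_i\in\R$ for each atom.
\end{definition}

\begin{definition}[Operator]
With $\tnor=\beta=5$, set
\begin{gather*}
a_j(\bfs)=\sigma\bigl(\tau_j(\langle\bfu_j,\bfs\rangle-b_j)\bigr),\qquad
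\phi_i(\bfs)=\tnor\sum_j\rho_j\,a_j(\bfs)\,v_{j,i}-\theta_i,\\
G(x)=\sigma(x)\sigma(\beta x),\qquad
\TG(\bfs)_i=s_i+(1-s_i)\,G(\phi_i(\bfs)).
\end{gather*}
The trajectory from $F_0$ is given by $\bfs^{(0)}=\ind_{F_0}$ and
$\bfs^{(t+1)}=\TG(\bfs^{(t)})$.
\end{definition}

This is the operator of \citet{mejri2026}, where the number of rows is taken to
be $R$.

\section{STRUCTURAL PROPERTIES}
\label{sec:structural}

The gate $G$ is increasing with values in $(0,1)$. Hence $\TG$ maps $[0,1]^M$
to itself, and
\begin{equation}\label{eq:update}
\max\{s_i,\,G(\phi_i(\bfs))\}\le\TG(\bfs)_i\le s_i+G(\phi_i(\bfs)).
\end{equation}
For $x\ge0$ we also have
\begin{equation}\label{eq:gate}
G(-x)\le e^{-6x},\qquad G(x)\ge1-e^{-x}.
\end{equation}
The first bound follows from $\sigma(-x)\le e^{-x}$. For the second, put
$y=e^{-x}\le1$ and note that $(1-y)/G(x)=(1-y^2)(1+y^5)\le1-y^4\le1$.

\section{MAIN RESULT: EXPRESSIVITY THEOREM}
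\label{sec:main}

\subsection{Statement}

The theorem of \citet{mejri2026} prescribes sharpness $\tau_s=10$, confidence
$\rho_0=0.95$ and $\tnor=\beta=5$. Its hypotheses on $P$ and on the logit sizes
$\eta,\Psi$ are
\begin{equation}\label{eq:star}
4kMe^{-\eta}\le1,\qquad\rho_{\max}\le100,\qquad\Psi\ge\log M.\tag{$\star$}
\end{equation}
With $\gamma^\pm=4.75\,\sigma(\pm5)$, it defines
\[
c_{\max}(P)=G\Bigl(-\frac{\gamma^+-\rho_{\max}\gamma^-}{2}\Bigr),\qquad
T_{\max}(P)=\Bigl\lfloor\frac{\log2}{c_{\max}(P)}\Bigr\rfloor,
\]
and it asserts that some closed-form assignment with $R$ rows satisfies
\begin{equation}\label{eq:goal}
\supp(\bfs^{(T)})=T_P^\infty(F_0)
\quad\text{for all $F_0\subseteq\Atoms$ and $D(P,F_0)\le T\le T_{\max}(P)$.}
\end{equation}
The window is longest when $\rho_{\max}=1$, where
$c_{\max}=G(-2.343\ldots)\approx7.15\cdot10^{-7}$ and
$T_{\max}\approx9.69\cdot10^5$. Thus $T_{\max}(P)<10^6$ for every $P$.

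\begin{theorem}[Time-bounded expressivity]\label{thm:main}
Assume~\eqref{eq:star}, and let $m\ge6+\log k$ be an integer. The
assignment~\eqref{eq:oracle} below, which has the prescribed constants and $m$
identical rows per rule, satisfies
\[
\supp(\bfs^{(t)})=T_P^t(F_0)
\quad\text{for all $F_0\subseteq\Atoms$ and $0\le t\le e^{3m}/40$.}
\]
In particular it satisfies~\eqref{eq:goal}.
\end{theorem}

\begin{remark}[Cost of the amendment]
Listing each rule $m$ times does not change $T_P$. The resulting operator is
the same map as the one with $R$ rows and $\tnor=5m$, so it can be stored and
evaluated at the original cost.
\end{remark}

\subsection{Oracle construction}

For each rule $j$ take $m$ copies of the following row, and give all atoms the
same threshold:
\begin{equation}\label{eq:oracle}
\begin{gathered}
\eta_{j,i}=\begin{cases}\eta&i\in B_j,\\-\eta&i\notin B_j,\end{cases}\qquad
\psi_{j,i}=\begin{cases}\Psi&i=h_j,\\-10&i\ne h_j,\end{cases}\\
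b_j=k_j\sigma(\eta)-\tfrac1{40},\qquad\tau_j=10,\qquad\rho_j=0.95,\qquad
\theta_i=m.
\end{gathered}
\end{equation}
Summing over rules instead of rows, we have
$\phi_i=m\bigl(4.75\sum_{j=1}^Ra_jv_{j,i}-1\bigr)$.

\subsection{Key lemmas}

Given $\delta,\varepsilon\in(0,\frac12)$, say that $\bfs\in[0,1]^M$
\emph{encodes} $S$ if $s_i\ge1-\delta$ for $i\in S$ and $s_i\le\varepsilon$ for
$i\notin S$. In that case $\supp(\bfs)=S$.

\begin{lemma}[Separation]\label{lem:sep}
Assume \eqref{eq:star} and \eqref{eq:oracle}, and take $\delta=1/(40k)$ and
$\varepsilon=1/40$. If $\bfs$ encodes $S$, then $\phi_i(\bfs)\ge m$ for
$i\in H(S)$ and $\phi_i(\bfs)\le-m/2$ for $i\notin H(S)$.
\end{lemma}

\begin{proof}
Let $d_j=\sum_{l\in B_j}(1-s_l)$. Since $\sigma(\eta)=1-\sigma(-\eta)$,
\begin{equation}\label{eq:body}
\langle\bfu_j,\bfs\rangle-k_j\sigma(\eta)
=-d_j+\sigma(-\eta)\Bigl(d_j+\sum_{l\notin B_j}s_l\Bigr)
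\in[-d_j,\,-d_j+Me^{-\eta}].
\end{equation}
If $B_j\subseteq S$, then $d_j\le\frac1{40}$, so $a_j\ge\frac12$. Otherwise
$d_j\ge\frac{39}{40}$, so
$a_j\le\sigma\bigl(10(\frac1{40}-\frac{39}{40}+\frac14)\bigr)\le e^{-7}$. Also
$v_{j,i}\le e^{-10}/M$ for $i\ne h_j$, and hence $v_{j,h_j}\ge1-e^{-10}$.

If $i\in H(S)$, a single satisfied rule gives
$\phi_i/m\ge4.75\cdot\frac12(1-e^{-10})-1>1$. If $i\notin H(S)$, at most $100$
rules have head $i$, all of them unsatisfied, and at most $100M$ rules have
another head. Thus $\phi_i/m\le475(e^{-7}+e^{-10})-1<-\frac12$.
\end{proof}

\begin{lemma}[Tracking]\label{lem:track}
Fix an assignment, $\delta,\varepsilon\in(0,\frac12)$ and $c>0$. Suppose that
whenever $\bfs$ encodes $S$, the gate $G(\phi_i(\bfs))$ is at least $1-\delta$
for $i\in H(S)$ and at most $c$ for $i\notin H(S)$. Then $\bfs^{(t)}$ encodes
$T_P^t(F_0)$ for all $F_0$ and $0\le t\le\varepsilon/c$.
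\end{lemma}

\begin{proof}
Write $S_t=T_P^t(F_0)$. We show by induction that $s_i^{(t)}\ge1-\delta$ on
$S_t$ and $s_i^{(t)}\le tc$ off $S_t$. This holds at $t=0$. If it holds at
$t\le\varepsilon/c$, then $\bfs^{(t)}$ encodes $S_t$. The lower bound
in~\eqref{eq:update} now gives $s_i^{(t+1)}\ge1-\delta$ on
$S_t\cup H(S_t)=S_{t+1}$, and the upper bound gives $s_i^{(t+1)}\le tc+c$
elsewhere.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
By~\eqref{eq:gate}, $G(m)\ge1-e^{-m}\ge1-1/(40k)$ and $G(-m/2)\le e^{-3m}$. So
Lemma~\ref{lem:sep} supplies the hypothesis of Lemma~\ref{lem:track} with
$c=e^{-3m}$, and $\supp(\bfs^{(t)})=T_P^t(F_0)$ for $t\le e^{3m}/40$. Since
$e^{3m}/40\ge e^{18}/40>10^6>T_{\max}(P)$, this implies~\eqref{eq:goal}.
\end{proof}

\section{PARAMETER COMPLEXITY}

We now ask how many rows are needed when all row parameters and thresholds are
free and $\tnor=\beta=5$. For short bodies, one row per rule is enough.

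\begin{proposition}[Short bodies]\label{prop:short}
If $k\le10$, a closed-form assignment with $R$ rows satisfies~\eqref{eq:goal}.
\end{proposition}

\begin{proof}
Put $\lambda=\log(10^4MR)$. Use the logits of~\eqref{eq:oracle} with
$\eta=\Psi=\lambda$, and set
\[
b_j=k_j\sigma(\lambda)-0.841,\qquad\tau_j=2000\lambda,\qquad
\rho_j=0.999,\qquad\theta_i=2.602.
\]
Let $\bfs$ encode $S$ with $\delta=0.084$ and $\varepsilon=0.158$. Then
$d_j\le0.84$ if $B_j\subseteq S$, and $d_j\ge0.842$ otherwise.
By~\eqref{eq:body}, $a_j\ge1-e^{-\lambda}$ in the first case and
$a_j\le e^{-\lambda}$ in the second. Also $v_{j,i}\le e^{-\lambda}$ for
$i\ne h_j$. Hence $\sum_ja_jv_{j,i}$ is at least $(1-10^{-4})^2$ on $H(S)$ and
at most $Re^{-\lambda}\le10^{-4}$ off $H(S)$. This gives $\phi_i>2.39$ and
$\phi_i<-2.6$, respectively. As $G(2.39)>0.916$ and
$G(-2.6)<1.58\cdot10^{-7}$, Lemma~\ref{lem:track} applies with
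$\varepsilon/c=10^6$.
\end{proof}

For long bodies there is an obstruction. An atom receiving bounded total weight
falls short of $1$ by a fixed amount when it is first derived. Many such
shortfalls together outweigh one missing atom.

\begin{theorem}[Lower bound on the number of rows]\label{thm:lower}
Let $P_n$ have atoms $x_l,y_l,z_l$ and rules
\[
x_l\Rightarrow y_l,\qquad y_1\wedge\dots\wedge y_n\Rightarrow z_l
\qquad(1\le l\le n),
\]
so that $R=2n$, $k=n$ and $\rho_{\max}=1$. If $m\ge1$ and $n\ge e^{28m}$, then
no assignment with at most $mR$ rows satisfies~\eqref{eq:goal} for $P_n$, even
when only times $T\le4$ are tested.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The program $P_n$
satisfies~\eqref{eq:star} with $\eta=\Psi=\log(12n^2)$, so the case $m=1$
refutes the printed theorem for every possible choice of oracle. The general
case shows that the order $\log k$ in Theorem~\ref{thm:main} cannot be
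improved. The particular oracle of \citet{mejri2026} fails on much smaller
programs, at both ends of the window (Appendix~\ref{app:small}).

\section{LIMITATIONS AND CONCLUSION}

\paragraph{What is not proved.}
We do not prove the printed statement verbatim, since it is false. Our oracle
differs from the original in its repeated rows, its thresholds and its off-head
logits, and we make no claim about its noise tolerance or learnability. We have
not determined the largest body size for which one row per rule always
suffices. The constant $28$ in Theorem~\ref{thm:lower} is not optimized.

\paragraph{Conclusion.}
With $O(\log k)$ copies of each row, \LG\ follows forward chaining step by step
through the whole window $[0,T_{\max}(P)]$, and this order is necessary. The
copies make every derived atom accurate enough to serve as a premise in the
very next round, which is why a single induction proves the theorem.

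\appendix

\section{PROOF OF THEOREM~\ref{thm:lower} (LOWER BOUND)}
\label{app:lower}

Suppose such an assignment exists. Every $a_j$, and hence every $\phi_i$, is
nondecreasing in $\bfs$, and trajectories are nondecreasing in time
by~\eqref{eq:update}. We compare a trajectory that must derive an atom $z$ with
one that must not.

\paragraph{Step 1: atoms of small weight.}
Put $w_{j,i}=5\rho_jv_{j,i}$ and $w_i=\sum_jw_{j,i}$. Then $\sum_iw_i\le10mn$.
So some $z\in\{z_1,\dots,z_n\}$ has $w_z\le10m$, and the set
$I=\{l:w_{y_l}\le20m\}$ has at least $n/2$ elements.

Every atom has $\phi_i(\mathbf0)<0$. Otherwise the trajectory from the closed
set $\emptyset$ would have $s_i^{(3)}\ge1-(3/4)^3>1/2$, since $G(0)=1/4$. It
follows that $\phi_i(\bfs)\le\phi_i(\mathbf0)+w_i<w_i$ for all $\bfs$.

\paragraph{Step 2: trajectories that derive $z$.}
Let $F$ consist of exactly one atom from each pair $\{x_r,y_r\}$. Let $o_r$ be
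the omitted atom of that pair, and let $\bfp^{(t)}$ be the trajectory from $F$.
The closure of $F$ contains $z$ and is reached within two steps, so
$p_z^{(2)}>1/2$. With $\delta=\sigma(-20m)$ we have
\begin{equation}\label{eq:deficit}
p_{o_r}^{(t)}\le1-\delta\qquad(r\in I,\ t\in\{0,1\}).
\end{equation}
Indeed, if $o_r=y_r$, Step~1 gives $p_{o_r}^{(1)}\le G(20m)\le1-\delta$. If
$o_r=x_r$, the atom is not derivable, so
$p_{o_r}^{(1)}\le p_{o_r}^{(2)}\le1/2$.

\paragraph{Step 3: a pair whose absence has little effect.}
Put $c_{j,l}=u_{j,x_l}+u_{j,y_l}$. Say that row $j$ \emph{detects} $l\in I$ if
\[
c_{j,l}>\delta\sum_{r\in I}u_{j,o_r}.
\]
Choose $F$ uniformly at random, and let $K=\lceil2/\delta\rceil\le3e^{20m}$.
For a fixed row $j$, list the indices $r\in I$ in nonincreasing order of
$c_{j,r}$, and call $r$ a success if $u_{j,o_r}\ge c_{j,r}/2$. Successes are
independent, and each has probability at least $1/2$. No index $l$ at or after
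the $K$th success is detected, because for such an index
$\delta\sum_{r\in I}u_{j,o_r}\ge\delta Kc_{j,l}/2\ge c_{j,l}$. The expected
number of indices detected by $j$ is therefore at most $2K$, the mean waiting
time for $K$ heads of a fair coin.

Now choose $l\in I$ uniformly and independently of $F$. Each row detects $l$
with probability at most $4K/n$. By averaging, we can fix $F$ and $l$ with
\begin{equation}\label{eq:detect}
\sum_{j\text{ detects }l}w_{j,z}\le\frac{40mK}{n}\le120me^{-8m}<\frac1{15}.
\end{equation}

\paragraph{Step 4: comparison with a closed set.}
The set $\Atoms\setminus\{x_l,y_l,z\}$ is closed under $T_{P_n}$. Its
trajectory $\bfq^{(t)}$ thus has $q_z^{(t)}\le1/2$ for $t\le4$. We claim that
$p_z^{(t)}\le q_z^{(2t)}$ for $t=0,1,2$. The case $t=2$ contradicts
$p_z^{(2)}>1/2$.

Both sides vanish at $t=0$. Assume the claim for some $t\le1$, and write
$\bfp=\bfp^{(t)}$ and $\bfq=\bfq^{(2t)}$. The coordinates of $\bfq$ outside
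$\{x_l,y_l,z\}$ equal $1$. If row $j$ does not detect $l$,
then~\eqref{eq:deficit} gives
\[
\langle\bfu_j,\ind-\bfq\rangle\le c_{j,l}+u_{j,z}(1-q_z)
\le\delta\sum_{r\in I}u_{j,o_r}+u_{j,z}(1-p_z)
\le\langle\bfu_j,\ind-\bfp\rangle,
\]
so $a_j(\bfp)\le a_j(\bfq)$. By~\eqref{eq:detect},
$\phi_z(\bfp)\le\phi_z(\bfq)+1/15$. Put $g=G(\phi_z(\bfq))$, and note that
$g\le q_z^{(2t+1)}\le1/2$. Since
$(\log G)'(x)=\sigma(-x)+5\sigma(-5x)\in(0,6)$, we get
$G(\phi_z(\bfp))\le e^{2/5}g\le\frac32g$. Therefore
\[
1-q_z^{(2t+2)}\le(1-q_z)(1-g)^2\le(1-p_z)\bigl(1-\tfrac32g\bigr)
\le1-p_z^{(t+1)}.
\]
This proves the claim and the theorem.\qed

\section{SMALL COUNTEREXAMPLES TO THE ORIGINAL ORACLE}
\label{app:small}

The oracle in Section~6.2 of \citet{mejri2026} has one row per rule, body
logits $\pm10$, head logits $20$ and $0$, $b_j=k_j-\frac12$, $\tau_j=10$ and
$\rho_j=0.95$. An atom heading exactly one rule has threshold
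$(\gamma^++\gamma^-)/2=2.375$. Both programs below satisfy~\eqref{eq:star} and
have $\rho_{\max}=1$, so $T_{\max}>9\cdot10^5$.

\paragraph{A false negative at the start of the window.}
Take the rules $x\Rightarrow y_l$ for $1\le l\le7$ and
$y_1\wedge\dots\wedge y_7\Rightarrow z$, with $F_0=\{x\}$. The depth is $2$. At
every state, $\phi_{y_l}\le4.75(1+7e^{-20})-2.375<\log11$, so
$s_{y_l}^{(1)}<11/12$. At times $0$ and $1$ the last rule thus has
$\langle\bfu_j,\bfs\rangle\le77/12+2e^{-10}<6.42$, and so
$a_j<\sigma(-0.8)<1/3$. Hence $\phi_z<0$ at both times, and
$s_z^{(2)}<2G(0)=1/2$, although $z$ is derivable.

\paragraph{A false positive before the end of the window.}
Take one atom $x$, the rule $x\Rightarrow x$ and $F_0=\emptyset$. The gate is
always at least $G(\phi_x(0))=c_{\max}>7\cdot10^{-7}$. After $5\cdot10^5$
steps, $s_x>1-e^{-0.35}>0.29$. From then on the activation of the rule exceeds
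$0.1$, so the gate exceeds $G(-2)>5\cdot10^{-6}$. At time
$7\cdot10^5<T_{\max}$ we therefore have $s_x>1-e^{-1}>1/2$, although the
closure is empty.

\end{document}
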